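\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Ex}{\mathop{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\ot}{\otimes}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\proj}[1]{\lvert#1\rangle\!\langle#1\rvert}

\begin{document}
\title{Exactly optimal tomography and cloning\\of pure bosonic Gaussian states}
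\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure state in finite dimension is best estimated by the Hayashi measurement, which shares all the symmetries of the problem.
Its analogue for bosonic Gaussian states was recently shown to achieve the optimal scaling of the sample complexity.
We ask whether it is also the best measurement, and find that it never is.
We determine the exact optimal worst-case fidelity for learning a pure Gaussian state, with zero or unknown mean, for every number of modes~$m$ and copies~$n$.
The optimal measurement breaks the symplectic symmetry.
In the mean-zero case it fails less often than the Hayashi measurement on every state and at every accuracy.
It works with $m$ copies, where the Hayashi measurement needs $2m+1$, and with fewer than $m$ copies no guarantee is possible.
By the same method we find the optimal cloning channel for mean-zero pure Gaussian states, for all numbers of modes, inputs and outputs.
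\end{abstract}

\tableofcontents

\section{Introduction}
Suppose we are given $n$ copies of an unknown pure state $\psi$ from a known family and must produce an estimate~$\hat\rho$.
Its quality is measured by the squared fidelity $F^2=\braket{\psi|\hat\rho|\psi}$, or by the purified distance $P=\sqrt{1-F^2}$.
For the family of all pure states in finite dimension, the best possible strategy is known exactly~\cite{MP,Hay}.
It is the \emph{Hayashi measurement}, whose effect for the estimate $\phi$ is a multiple of $\proj\phi^{\ot n}$.

Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen~\cite{CFG} analyzed this measurement for the family $\cG_m^0$ of mean-zero pure bosonic Gaussian states on $m$ modes.
It is the core of their proof that Gaussian states can be learned from $\Theta((m^2+\log\delta^{-1})/\eps^2)$ copies with no energy bound.
Their calculations show that the best worst-case fidelity satisfies
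\begin{align}\label{eq:gap}
\frac{d_{n,m}}{d_{n+1,m}}\;\le\;\sup_{\text{measurements}}\ \inf_{\psi\in\cG_m^0}\Ex F^2\;\le\;\frac{d_{n+2m+1,m}}{d_{n+2m+2,m}},
\qquad d_{n,m}\propto\prod_{1\le i\le j\le m}(n-i-j),
\end{align}
where $d_{n,m}$ is the formal degree of a representation of the metaplectic group.
The lower bound is the performance of the Hayashi measurement, which exists only for $n\ge2m+1$.

For fermions, the two corresponding bounds of~\cite{CFG} coincide.
For bosons they differ by $2m+1$ copies, which enter the proof as a device for normalizing a prior on a non-compact space.
Is this gap an artifact of the proof, or does the Hayashi measurement really waste copies?
We show that it does, and that neither side of~\eqref{eq:gap} is tight.

\begin{thm*}[Main result]
For $n\ge m$, the optimal worst-case fidelity for learning a mean-zero pure bosonic Gaussian state on $m$ modes from $n$ copies is
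\begin{align}\label{eq:main}
\max_{\textup{measurements}}\ \inf_{\psi\in\cG_m^0}\Ex F^2=\prod_{i=1}^m\frac{n-m+3i-2}{n+2i-1}.
\end{align}
For $n<m$ it is zero.
One explicit measurement attains~\eqref{eq:main} and also minimizes the worst-case expected purified distance.
Whenever the Hayashi measurement exists, this measurement has a strictly smaller failure probability $\Pr(P>\eps)$ for every state and every $0<\eps<1$.
\end{thm*}

For example, with five copies of a two-mode state the bounds~\eqref{eq:gap} are $1/4$ and $2/3$, and the optimum is $7/12$.
With two copies the Hayashi measurement does not exist, and the optimum is $4/15$.

The main result combines Theorems~\ref{thm:ach} and~\ref{thm:conv} and Corollary~\ref{cor:hayashi}.
Theorem~\ref{thm:mean} gives the exact answer when the mean is also unknown, and Theorem~\ref{thm:clone} gives the exact answer for cloning.

\subsection{High-level overview and challenges}
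The usual proof that a symmetric measurement is optimal averages an arbitrary measurement over the symmetry group.
This works for compact groups, and more generally for amenable ones.
The symplectic group is not amenable, and our result shows that the conclusion itself fails.
There are three steps.
\begin{enumerate}
\item We keep only a solvable group of Gaussian unitaries, generated by quadratic phases and \emph{triangular} changes of the position coordinates.
It still reaches every state.
It is not unimodular, and its right Haar measure $\nu$ differs from the symplectically invariant measure by one polynomial~$\Delta$, the product of the leading principal minors.
\item We solve the estimation problem for the improper prior $\nu$.
In place of Schur orthogonality we use an elementary identity for the conditional expectation of $\Delta$ on Wishart matrices.
The same identity gives the performance of our measurement and, by Cauchy--Schwarz, the matching converse.
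A localization argument then transfers the converse from $\nu$ to the worst case.
\item For cloning, a single Cauchy--Schwarz inequality is not tight in general.
We prove $2^m$ of them, one for each set of columns of a Cholesky factor, and interpolate.
The resulting bound is matched by a channel that adds random noise to one corner of the Wishart matrix.
\end{enumerate}

\subsection{Related work}
\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Task (mean zero) & Prior results & This work\\
\midrule
Tomography, achievable & $r_{ij}=n-i-j$, for $n\ge2m+1$~\cite{CFG} & $r_{ij}=n+3i-j-2$, for $n\ge m$\\
Tomography, converse & $r_{ij}=n+2m+1-i-j$~\cite{CFG} & matching, and zero for $n<m$\\
Optimal cloning fidelity & exact for $m=1$~\cite{HLVG} & exact for all $m$\\
\bottomrule
\end{tabular}
\caption{Earlier results and ours. In the first two rows the bound on $\Ex F^2$ is $\prod_{i\le j}r_{ij}/(r_{ij}+1)$.}
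\label{tab}
\end{table}

Table~\ref{tab} summarizes the closest results.
A symplectically covariant measurement for pure Gaussian states was also constructed in~\cite{CGYZ}.
Fidelity benchmarks for squeezed states, averaged over proper priors and allowing postselection, were computed in~\cite{CA,YCA} using a method from~\cite{CX}.
Our inequality~\eqref{eq:kraus} has the form used in that method.
For one copy of one squeezed mode, the benchmark of~\cite{CA} tends to $1/2$ for broad priors, and~\eqref{eq:main} shows that this value is attained on every state without postselection.
Worst-case optimality of the coherent-state measurement is stated for general groups, including $\mathrm{SU}(1,1)$, in~\cite[Appendix~E]{CA}.
By Corollary~\ref{cor:hayashi}, for squeezed states that statement has to be restricted to covariant measurements.

For cloning, the role of non-amenability was recognized by Herasymenko, Lin, Verduyn Lunel and Grinko~\cite{HLVG}.
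They show that the analogue of Werner's cloner~\cite{Wer} is optimal among covariant channels but not in general, and they find the optimal fidelity for one mode.
They also use a solvable subgroup to identify the input and output spaces, and so prove that $\Theta(m)$ copies are necessary and sufficient to produce one more at constant error.
Our cloner reduces to that identification when at most four copies are added.
Its exact optimality on several modes, and the multimode cloners for more added copies, are new.

The idea of passing to the triangular group comes from statistics.
James and Stein~\cite{JS} used it to show that the best linearly equivariant estimator of a covariance matrix is not minimax, and our main result is a quantum counterpart of theirs.
Our localization lemma is a version of the Hunt--Stein argument~\cite{Kie}; see~\cite{Hol,KH} for earlier quantum versions.
The form of our measurement follows the maximum-likelihood recipe for non-unimodular groups of Chiribella, D'Ariano and Sacchi~\cite{CDS}, which is built on the Duflo--Moore operator~\cite{DM}.

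\subsection{Organization of the paper}
Section~\ref{sec:wishart} describes copies of a Gaussian state in terms of Wishart matrices.
Sections~\ref{sec:tomo} and~\ref{sec:clone} state the results on tomography and cloning, and Section~\ref{sec:disc} lists open questions.
The proofs are in the appendices.

\section{Gaussian states and Wishart matrices}\label{sec:wishart}
Let $\cH=L^2(\R^m)$, let $\Sy$ be the space of real symmetric $m\times m$ matrices, and let $\Omega\subset\Sy$ be the positive definite cone.
Up to a phase, each state in $\cG_m^0$ has the wave function
\begin{align}\label{eq:wave}
\psi_{X,\Sigma}(x)=\det(\pi\Sigma)^{-1/4}\exp\bigl(i\,x\tran Xx-\tfrac12x\tran\Sigma^{-1}x\bigr)
\end{align}
for a unique pair $(X,\Sigma)\in\Sy\times\Omega$.
We put $\mathrm d\Sigma=\prod_{i\ge j}\mathrm d\Sigma_{ij}$.
We normalize the Lebesgue measure $\mathrm dX$ so that the Fourier transform with kernel $e^{i\tr X\Sigma}$ is unitary.
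Then $\mathrm d\psi=\mathrm dX\dd\Sigma$ is a symplectically invariant measure on $\cG_m^0$.

The wave function of $n$ copies depends on the positions $x_1,\dots,x_n\in\R^m$ only through
\begin{align*}
R_n=x_1x_1\tran+\dots+x_nx_n\tran .
\end{align*}
The square-integrable functions of $R_n$ form the rotation-invariant subspace $\cV_{n,m}$ of~\cite{CFG}.
For $n\ge m$, a change of variables identifies it with $L^2(\Omega)$, and
\begin{align}\label{eq:cone}
\psi_{X,\Sigma}^{\ot n}\ \cong\ e^{i\tr XR}\sqrt{p_a^\Sigma(R)},\qquad a_j=\frac{n+1-j}2\quad(1\le j\le m).
\end{align}
Here $p_a^\Sigma$ is the Wishart density of $R_n$.
We index it by a vector $a$ because we will need it for all $a\in(0,\infty)^m$; the formula is~\eqref{eq:density}.

Write $R_{[j]}$ for the upper left $j\times j$ block of $R$, and define
\begin{align*}
\Delta(R)=\prod_{j=1}^m\det R_{[j]},\qquad D_{n,m}=\prod_{1\le i\le j\le m}\frac{n+3i-j-2}2 .
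\end{align*}
Let $\hat\Delta$ be multiplication by $\Delta(R_n)$.
It is a polynomial in the position quadratures, equal to $q_1^2+\dots+q_n^2$ for one mode.
Its expectation in the vacuum is $D_{n,m}$, and this number will take over the role of the formal degree.
The reason is the identity
\begin{align*}
\int\proj\psi^{\ot n}\dd\nu(\psi)=\hat\Delta^{-1}\quad\text{on }\cV_{n,m},\qquad\text{where}\quad\mathrm d\nu=\frac{\mathrm dX\dd\Sigma}{\Delta(\Sigma)} .
\end{align*}
It holds in the sense of quadratic forms for all $n\ge m$ (Lemma~\ref{lem:three}).
The corresponding integral against $\mathrm d\psi$ converges only for $n\ge2m+1$.

\section{Result: The optimal measurement for pure Gaussian states}\label{sec:tomo}
Our measurement is obtained by applying $\hat\Delta$ to each vector of the Hayashi measurement and reweighting:
\begin{align}\label{eq:povm}
\mathrm dM(\phi)=\frac{\hat\Delta\,\proj\phi^{\ot n}\hat\Delta}{D_{n,m}\,\Delta(\Sigma)^2}\dd X\dd\Sigma,\qquad\phi=\psi_{X,\Sigma}.
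\end{align}
We call it the \emph{triangular measurement}.
Algorithm~\ref{alg} describes it in two stages.
It prefers position to momentum and depends on the order of the modes.
Nevertheless, it performs equally well on all states.

\begin{algorithm}[ht]
\caption{The triangular measurement}\label{alg}
\begin{algorithmic}[1]
\Require $n\ge m$ copies of $\psi\in\cG_m^0$, viewed as a vector in $L^2(\Omega)$.
\Ensure An estimate $\hat\psi\in\cG_m^0$.
\State Apply the instrument whose Kraus operator for the outcome $\hat\Sigma\in\Omega$ is multiplication by $\Delta(R)\,\Delta(\hat\Sigma)^{-1}\bigl(p_a^{\hat\Sigma}(R)/D_{n,m}\bigr)^{1/2}$.
\State Embed $L^2(\Omega)$ in $L^2(\Sy)$, apply the Fourier transform and measure, obtaining $\hat X\in\Sy$.
\State \Return $\hat\psi=\psi_{\hat X,\hat\Sigma}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Tomography, achievability]\label{thm:ach}
For $n\ge m$, formula~\eqref{eq:povm} defines a POVM on $\cV_{n,m}$.
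For every input $\psi\in\cG_m^0$ and every integer $k\ge0$ it satisfies $\Ex F^{2k}=D_{n,m}/D_{n+k,m}$.
Equivalently, $F^2$ is distributed as
\begin{align*}
Y_{n,m}=\prod_{1\le i\le j\le m}U_{ij}^{1/(n+3i-j-2)},
\end{align*}
where the $U_{ij}$ are independent and uniform on $(0,1)$.
\end{thm}

\begin{thm}[Tomography, converse]\label{thm:conv}
Consider any measurement on $n$ copies whose outcome is a density operator on $\cH$, not necessarily pure or Gaussian.
If $n\ge m$, then for every $\Phi(y)=\sum_{k\ge0}c_ky^k$ with nonnegative summable coefficients,
\begin{align*}
\inf_{\psi\in\cG_m^0}\Ex\Phi(F^2)\le\Ex\Phi(Y_{n,m}).
\end{align*}
If $n<m$, then $\inf_{\psi\in\cG_m^0}\Ex F^2=0$.
\end{thm}

For $\Phi(y)=y$, the product over $j$ in $D_{n,m}/D_{n+1,m}$ telescopes and gives~\eqref{eq:main}.
The function $\Phi(y)=1-\sqrt{1-y}$ is also allowed, so the smallest worst-case expected purified distance is exactly $\Ex\sqrt{1-Y_{n,m}}$.

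\begin{cor}[The Hayashi measurement is dominated]\label{cor:hayashi}
Let $n\ge2m+1$.
For every $\psi\in\cG_m^0$ and $0<\eps<1$, the probability $\Pr(P>\eps)$ is strictly smaller for the triangular measurement than for the Hayashi measurement.
The ratio of their values of $\Ex F^2$ is at least $\exp(c\,m^3/n^2)$, for an absolute constant $c>0$.
\end{cor}

The gain in fidelity is thus exponential in $m$ when $n$ is proportional to $m$.
For fixed $m$ and $n\to\infty$ the two measurements agree to leading order.
The saving then tends to $(4m+2)/3$ copies, the average difference between the two achievable values of $r_{ij}$ in Table~\ref{tab}.

\subsection{States with unknown mean}
Let $\cG_m$ be the family of all pure Gaussian states on $m$ modes.
The optimal measurement has the same form, with $R_n$ computed after subtracting the average position; see~\eqref{eq:povm2}.

\begin{thm}[Tomography with unknown mean]\label{thm:mean}
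Let $n\ge m+1$ and put $Y'_{n,m}=Y_{n-1,m}\,(U_1\cdots U_m)^{1/n}$, with $m$ further independent uniform variables.
There is a measurement for which $F^2$ is distributed as $Y'_{n,m}$ for every $\psi\in\cG_m$.
Every measurement satisfies $\inf_{\psi\in\cG_m}\Ex\Phi(F^2)\le\Ex\Phi(Y'_{n,m})$ for all $\Phi$ as in Theorem~\ref{thm:conv}.
If $n\le m$, every measurement has $\inf_{\psi\in\cG_m}\Ex F^2=0$.
\end{thm}

For one mode, the optimal fidelity is therefore $n/(n+1)$ for squeezed vacua and $(n-1)/(n+1)$ for general pure Gaussian states.

\section{Result: The optimal cloner for mean-zero pure Gaussian states}\label{sec:clone}
The worst-case fidelity of a channel $\Lambda$ from $n$ to $N=n+k$ copies, where $k\ge1$, is
\begin{align*}
\inf_{\psi\in\cG_m^0}\ \bra{\psi}^{\ot N}\Lambda\bigl[\proj\psi^{\ot n}\bigr]\ket\psi^{\ot N}.
\end{align*}

\begin{thm}[Optimal cloning]\label{thm:clone}
For $n\ge m$, the maximum of the worst-case fidelity over all channels is
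\begin{align}\label{eq:clone}
C_{n,k,m}=\prod_{j=1}^m\frac{\Gamma\bigl(\frac{n+1-j}2+\theta_j\bigr)\,\Gamma\bigl(\frac{N+1-j}2-\theta_j\bigr)}{\Gamma\bigl(\frac{n+1-j}2\bigr)\,\Gamma\bigl(\frac{N+1-j}2\bigr)},
\qquad\theta_j=\min\Bigl\{m+1-j,\ \frac k4\Bigr\}.
\end{align}
For $n<m$, every channel has worst-case fidelity zero.
\end{thm}

By~\eqref{eq:cone}, the input and the target both live in $L^2(\Omega)$.
The optimal channel adds a random positive definite matrix to the lower right $r\times r$ block of $R$, where $r=\min\{m,\lceil k/4\rceil-1\}$.
For $k\le4$ the block is empty and the channel is an isometry.
The block gains one row for every four further copies, until it fills the matrix.
For $k\ge4m$ the formula simplifies to
\begin{align*}
C_{n,k,m}=\prod_{1\le i\le j\le m}\frac{n+3i-j-2}{N-i-j}.
\end{align*}
The best covariant cloner has fidelity $d_{n,m}/d_{N,m}$ for $n\ge2m+1$~\cite{HLVG}.
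It has the same denominators, and numerators $n-i-j$.

\begin{cor}[Cost of $k$ extra copies]\label{cor:rate}
Uniformly for $n\ge\max\{2m,k\}$,
\begin{align*}
-\log C_{n,k,m}=\Theta\Bigl(\frac{mk\min\{k,m\}}n\Bigr).
\end{align*}
\end{cor}

For the covariant cloner the corresponding quantity is $\Theta(m^2k/n)$ when $n\ge\max\{4m,k\}$.
So imposing the symmetry costs a factor of order $m/k$ in the number of input copies when $k\le m$, and a constant factor beyond that.

\section{Discussion and open questions}\label{sec:disc}
We have found the exact optimum for estimating pure bosonic Gaussian states, and for cloning those of mean zero.
The formal degree $d_{n,m}$ describes the covariant strategies.
The unrestricted optimum is described by a different polynomial of the same degree, $D_{n,m}$, which comes from a solvable subgroup.

Our converse covers all positive integer moments of $F^2$ and the expected purified distance.
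It does not cover tail probabilities.
We do not know whether the triangular measurement minimizes the worst-case value of $\Pr(P>\eps)$ among all measurements.
If it does, the sample complexity for every $\eps$ and $\delta$ can be read off from the quantiles of $Y_{n,m}$.

Our results concern pure states.
The quasi-purification channel of~\cite{CFG} relies on covariance under all symplectic unitaries on the purifying modes, which is the kind of symmetry we give up.
That protocol needs $4m+1$ copies of a mean-zero mixed state, whereas a classical Gaussian on the same phase space has a nonsingular sample covariance from $2m$ samples.
Do $2m$ copies suffice for a nonzero worst-case fidelity?
The optimal cloning fidelity for states with unknown mean, raised in~\cite{HLVG}, also remains open.

\appendix

\section{Wishart densities and the triangular group}
Every $R\in\Omega$ is uniquely $TT\tran$ with $T$ lower triangular and $T_{jj}>0$.
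Column $j$ of $T$ has $h_j=m+1-j$ free entries, which we collect in $T_j=(T_{jj},\dots,T_{mj})$.
For $s\in\R^m$ put
\begin{align*}
\ell_j(R)=T_{jj}^2,\qquad z_j(R)=T_{jj}T_j,\qquad\Delta_s(R)=\prod_j\ell_j(R)^{s_j}.
\end{align*}
Then $\Delta=\Delta_h$, and $\Delta_s(tRt\tran)=\Delta_s(tt\tran)\Delta_s(R)$ for lower triangular $t$ with positive diagonal.
From $R_{ij}=T_{ij}T_{jj}+\sum_{l<j}T_{il}T_{jl}$ for $i\ge j$, we get
\begin{align}\label{eq:column}
z_j(R)=(R_{jj},\dots,R_{mj})-(\text{a function of the first $j-1$ columns of }R).
\end{align}
Hence $\mathrm dR=\prod_j\mathrm dz_j$.
Also $\mathrm dz_j=2T_{jj}^{h_j}\dd T_j$, so that
\begin{align}\label{eq:haar}
\frac{\mathrm dR}{\Delta(R)}=\prod_j\frac{\mathrm dz_j}{\ell_j^{h_j}}=\prod_j\frac{2\dd T_j}{T_{jj}^{h_j}} .
\end{align}
This is a right Haar measure on the triangular group, because $T\mapsto Tt$ has Jacobian $\prod_jt_{jj}^{h_j}$.

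For $a\in(0,\infty)^m$, let $Z$ be lower triangular with positive diagonal and independent entries, where $Z_{jj}^2\sim\mathrm{Gamma}(a_j,1)$ and $Z_{ij}\sim\mathrm N(0,\frac12)$ for $i>j$.
For $\Sigma=tt\tran$, let $p_a^\Sigma$ be the density of $tZZ\tran t\tran$, extended by zero outside $\Omega$.
These are the Riesz densities of the cone~\cite{FK}.
Writing $\Gamma(a)=\prod_j\Gamma(a_j)$, the Jacobians above give
\begin{align}\label{eq:density}
p_a^\Sigma(R)=\rho_a(R)\,e^{-\tr\Sigma^{-1}R}\prod_j\ell_j(\Sigma)^{-a_j-\frac{j-1}2},
\qquad\rho_a(R)=\frac{\prod_j\ell_j(R)^{a_j-\frac{h_j+1}2}}{\pi^{m(m-1)/4}\,\Gamma(a)} .
\end{align}
Let $a(n)_j=(n+1-j)/2$.
Bartlett's decomposition~\cite[Chapter~3]{Mui} states that if $n\ge m$ and $x_1,\dots,x_n$ are independent $\mathrm N(0,\Sigma/2)$ vectors, then $R_n$ has density $p_{a(n)}^\Sigma$.

By~\eqref{eq:density}, whenever $a$ and $a+s$ have positive entries,
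\begin{align}\label{eq:tilt}
\Delta_s(R)\,p_a^\Sigma(R)=\frac{\Gamma(a+s)}{\Gamma(a)}\,\Delta_s(\Sigma)\,p_{a+s}^\Sigma(R).
\end{align}
For $a=a(n)$ and $s=h$ the constant is
\begin{align}\label{eq:D}
\frac{\Gamma(a(n)+h)}{\Gamma(a(n))}=\prod_{j'=1}^m\prod_{l=0}^{m-j'}\frac{n+1-j'+2l}2=D_{n,m},
\end{align}
by the substitution $i=l+1$, $j=j'+l$.

\begin{lem}\label{lem:columns}
We have $p_a^\Sigma(R)=\prod_ju_{j,a_j}^\Sigma(z_j(R))$, where $u_{j,a_j}^\Sigma$ is a probability density that depends only on $a_j$ and $z_j(\Sigma),\dots,z_m(\Sigma)$.
For fixed $z_{j+1}(\Sigma),\dots,z_m(\Sigma)$,
\begin{align}\label{eq:onecolumn}
\int u_{j,a_j}^\Sigma(z_j(R))\,\frac{\mathrm dz_j(\Sigma)}{\ell_j(\Sigma)^{h_j}}=\frac1{\ell_j(R)^{h_j}} .
\end{align}
Consequently, for all $a\in(0,\infty)^m$ and $R\in\Omega$,
\begin{align}\label{eq:average}
\int p_a^\Sigma(R)\,\frac{\mathrm d\Sigma}{\Delta(\Sigma)}=\frac1{\Delta(R)} .
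\end{align}
\end{lem}
\begin{proof}
Column $j$ of $T=tZ$ equals $Z_{jj}t_j+\sum_{i>j}Z_{ij}t_i$, with the $t_i$ padded by zeros.
So the columns are independent, and the law of $T_j$ depends only on $a_j$ and $t_j,\dots,t_m$.
This gives the factorization.

Write $T_j=(T_{jj},T')$ and $t_j=(t_{jj},t')$.
Let $\varphi$ be the density of $Z_{jj}$, and let $\varphi'$ be the density of $\sum_{i>j}Z_{ij}t_i$ on $\R^{m-j}$, which does not involve $t_j$.
The density of $T_j$ is
\begin{align*}
t_{jj}^{-1}\,\varphi(T_{jj}/t_{jj})\,\varphi'\bigl(T'-(T_{jj}/t_{jj})\,t'\bigr).
\end{align*}
Integrate this against $2t_{jj}^{-h_j}\dd t_j$.
The integral over $t'$ gives $(t_{jj}/T_{jj})^{h_j-1}$, which leaves
\begin{align*}
2T_{jj}^{1-h_j}\int_0^\infty\varphi(T_{jj}/t_{jj})\,t_{jj}^{-2}\dd t_{jj}=2T_{jj}^{-h_j}.
\end{align*}
Dividing by the Jacobian $2T_{jj}^{h_j}$ proves~\eqref{eq:onecolumn}.
For~\eqref{eq:average}, integrate over $z_1(\Sigma),\dots,z_m(\Sigma)$ in this order.
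\end{proof}

\section{Tomography of pure Gaussian states}
\subsection{Common notation and three identities}
We treat $\cG_m^0$ and $\cG_m$ together.
A state in $\cG_m$ has the wave function
\begin{align*}
\det(\pi\Sigma)^{-1/4}\exp\bigl(i\,\xi\tran x+i\,x\tran Xx-\tfrac12(x-\mu)\tran\Sigma^{-1}(x-\mu)\bigr),\qquad\xi,\mu\in\R^m.
\end{align*}
Put $y_n=x_1+\dots+x_n$ and use the following dictionary.
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
& $\cG_m^0$ & $\cG_m$\\
\midrule
threshold $n_0$ & $m$ & $m+1$\\
statistic $\tau_n$, with values in $\cE$ & $R_n\in\Sy$ & $(y_n,R_n)\in\R^m\times\Sy$\\
phase parameter $\chi\in\cE$ & $X$ & $(\xi,X)$\\
amplitude parameter $g$ & $\Sigma$ & $(\mu,\Sigma)$\\
scatter matrix $S_n$ & $R_n$ & $R_n-y_ny_n\tran/n$\\
weight $W_n$ & $\Delta(S_n)$ & $n^m\Delta(S_n)$\\
constant $D_n$ & $D_{n,m}$ & $n^mD_{n-1,m}$\\
\bottomrule
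\end{tabular}
\end{center}
Let $\mathrm d\tau$ and $\mathrm dg$ be Lebesgue measure in the independent entries.
Let $\mathrm d\chi$ be dual to $\mathrm d\tau$ for the pairing $\langle\chi,\tau\rangle=\xi\tran y+\tr XR$.
Put $\mathrm d\nu=\mathrm d\chi\dd g/\Delta(\Sigma)$.

Let $\cV_n\subset\cH^{\ot n}$ consist of the functions of $\tau_n$.
It contains $\psi^{\ot n}$ for every $\psi$ in the family.
The level sets of $\tau_n$ are the orbits of a compact group acting on the copy index.
For $\cG_m^0$ this group is $\mathrm O(n)$, and for $\cG_m$ it is the stabilizer of $\mathbf 1=(1,\dots,1)$ in $\mathrm O(n)$.
The projection $\Pi_n$ onto $\cV_n$ is the average over this group.
We also apply this average to nonnegative functions, whose integrals it preserves.

Let $n\ge n_0$.
Under $|\psi^{\ot n}|^2$ the statistic $\tau_n$ has a density $q_n^g$.
For $\cG_m^0$ it is $p_{a(n)}^\Sigma(S_n)$.
For $\cG_m$ it is $p_{a(n-1)}^\Sigma(S_n)$ times the $\mathrm N(n\mu,n\Sigma/2)$ density of $y_n$.
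This follows from the independence of the sample mean and the scatter matrix~\cite[Chapter~3]{Mui}, since $(y_n,R_n)\mapsto(y_n,S_n)$ has unit Jacobian.
Multiplying by the square root of the density of the image of Lebesgue measure under $\tau_n$, we identify $\cV_n$ with $L^2(\{S_n\in\Omega\},\mathrm d\tau)\subset L^2(\cE)$.
Then
\begin{align}\label{eq:cone2}
\psi^{\ot n}\cong e^{i\langle\chi,\tau\rangle}\sqrt{q_n^g(\tau)} .
\end{align}

\begin{lem}\label{lem:three}
Let $N\ge n\ge n_0$ and $f\in\cV_n$.
In the last identity below, regard $W_n$ as a function of the first $n$ of $N$ positions.
Then
\begin{align}
\int|\braket{f|\psi^{\ot n}}|^2\dd\nu(\psi)&=\int\frac{|f|^2}{W_n},\label{eq:i}\\
\int|\braket{f|W_n|\psi^{\ot n}}|^2\,\frac{\mathrm d\chi\dd g}{\Delta(\Sigma)^2}&=D_n\|f\|^2,\label{eq:ii}\\
\Pi_NW_n&=\frac{D_n}{D_N}W_N\quad\text{almost everywhere}.\label{eq:iii}
\end{align}
\end{lem}
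\begin{proof}
The $\mathrm N(n\mu,n\Sigma/2)$ density integrates over $\mu$ to $n^{-m}$.
So in both cases~\eqref{eq:tilt}, \eqref{eq:D} and~\eqref{eq:average} give
\begin{align*}
\int q_n^g\,\frac{\mathrm dg}{\Delta(\Sigma)}=\frac1{W_n},\qquad\int q_n^g\,\frac{\mathrm dg}{\Delta(\Sigma)^2}=\frac{D_n}{W_n^2}.
\end{align*}
By~\eqref{eq:cone2} and Plancherel's theorem, the integrals over $\chi$ in~\eqref{eq:i} and~\eqref{eq:ii} equal $\int|f|^2q_n^g\dd\tau$ and $\int|f|^2W_n^2q_n^g\dd\tau$.
Here we use Plancherel's theorem for integrable functions, allowing both sides to be infinite.
Integrating over $g$ proves the first two identities.

For the third, write $S_N=TT\tran$.
The $m\times N$ matrix of positions is $TO$ in the first case and $y_N\mathbf 1\tran/N+TO$ in the second.
Here $O$ has orthonormal rows, which in the second case are also orthogonal to $\mathbf 1$.
Then $S_n=T\,S_n(O)\,T\tran$, so $W_n/W_N$ is a function of $O$ alone.
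The average $\Pi_N$ makes $O$ uniformly distributed, so $\Pi_NW_n$ is a constant multiple of $W_N$.
To find the constant, take expectations in the vacuum, where $\Ex W_n=D_n$ by~\eqref{eq:tilt} and~\eqref{eq:D}.
\end{proof}

\subsection{Performance of the triangular measurement}
\begin{proof}[Proof of Theorem~\ref{thm:ach} and of achievability in Theorem~\ref{thm:mean}]
The vector $W_n\phi^{\ot n}$ is a polynomial times a Gaussian, and lies in $\cV_n$.
By~\eqref{eq:ii},
\begin{align}\label{eq:povm2}
\mathrm dM(\phi)=\frac{W_n\proj\phi^{\ot n}W_n}{D_n\,\Delta(\Sigma)^2}\dd\chi\dd g
\end{align}
is a POVM on $\cV_n$, where $\chi$ and $g$ are the parameters of $\phi$.
For $\cG_m^0$ it is~\eqref{eq:povm}.

Let $N=n+k$.
The function $\overline{\psi^{\ot N}}\phi^{\ot N}$ depends only on $\tau_N$, so~\eqref{eq:iii} gives
\begin{align*}
\braket{\psi^{\ot n}|W_n|\phi^{\ot n}}\braket{\psi|\phi}^k=\braket{\psi^{\ot N}|W_n|\phi^{\ot N}}=\frac{D_n}{D_N}\braket{\psi^{\ot N}|W_N|\phi^{\ot N}}.
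\end{align*}
Applying~\eqref{eq:ii} with $N$ copies, we obtain
\begin{align*}
\Ex F^{2k}=\frac1{D_n}\Bigl(\frac{D_n}{D_N}\Bigr)^2D_N=\frac{D_n}{D_{n+k}}.
\end{align*}
A uniform variable satisfies $\Ex U^{k/r}=r/(r+k)$.
So these are the moments of $Y_{n,m}$ and $Y'_{n,m}$, respectively, and moments determine a distribution on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hayashi}]
Put $r_{ij}=n+3i-j-2$ and $r'_{ij}=n-i-j$, so that $r_{ij}-r'_{ij}=4i-2>0$.
By~\cite[Appendix~D]{CFG}, the Hayashi measurement has $\Ex F^{2k}=\prod_{i\le j}r'_{ij}/(r'_{ij}+k)$ on every state.
Its squared fidelity is therefore distributed as $\prod U_{ij}^{1/r'_{ij}}$.
With the same uniform variables, this product is strictly smaller than $Y_{n,m}$.
The two products lie on opposite sides of $1-\eps^2$ on a nonempty open set, which proves the first claim.

The logarithm of the ratio of the means is
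\begin{align*}
\sum_{i\le j}\int_{r'_{ij}}^{r_{ij}}\frac{\mathrm dr}{r(r+1)}\ \ge\ \sum_{i\le j}\frac{4i-2}{4n^2},
\end{align*}
since $r_{ij}+1\le2n$.
The last sum is of order $m^3/n^2$.
\end{proof}

\subsection{From the improper prior to proper ones}
Both converse bounds will come from an inequality for a single Kraus operator $A\colon\cV_n\to\cH^{\ot k}$, namely
\begin{align}\label{eq:kraus}
\int|\braket{\psi^{\ot k}|A|\psi^{\ot n}}|^2\dd\nu(\psi)\le c\int\|A\psi^{\ot n}\|^2\dd\nu(\psi).
\end{align}
We cannot just sum it over the Kraus operators of a channel, because $\nu$ has infinite mass.
We localize first, using the following theorem~\cite{EG}.
If $H$ is an amenable locally compact group with right Haar measure $\lambda$, then for every compact $K\subset H$ and $\eta>0$ there is a compact $\Theta\subset H$ with $\lambda(\Theta)>0$ and $\lambda(\Theta K)\le(1+\eta)\lambda(\Theta)$.
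(The usual statement for left Haar measure gives this one by inversion.)

\begin{lem}\label{lem:local}
For $n\ge n_0$ and $\eta>0$ there is a probability measure $\nu_\eta$ on the family with the following property.
Let $k\ge1$ and $c\ge0$, and let $A_i\colon\cV_n\to\cH^{\ot k}$ be countably many operators with $\sum_iA_i^\dagger A_i\le I$.
Suppose that~\eqref{eq:kraus} holds for $A=A_iB$, for every $i$ and every Hilbert--Schmidt operator $B$ on $\cV_n$.
Then
\begin{align*}
\int\sum_i|\braket{\psi^{\ot k}|A_i|\psi^{\ot n}}|^2\dd\nu_\eta(\psi)\le\bigl((1+\eta)\sqrt c+3\eta\bigr)^2.
\end{align*}
\end{lem}
\begin{proof}
Let $H$ be the group of maps $x\mapsto tx$ for $\cG_m^0$, or $x\mapsto tx+\mu$ for $\cG_m$, with $t$ lower triangular with positive diagonal.
It is solvable and hence amenable.
Identify the parameter $g$ with an element of $H$ through $\Sigma=tt\tran$.
Identify the statistic $\tau_n$ with the element $T$, respectively $(y_n/n,T)$, where $S_n=TT\tran$.
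By~\eqref{eq:haar}, both $\mathrm dg/\Delta(\Sigma)$ and $\mathrm d\tau/W_n$ become the same right Haar measure $\lambda$.

Under $q_n^g$ the statistic is distributed as $g\zeta$, for a random $\zeta\in H$ whose law does not depend on $g$.
Choose a compact $K$ with $\Pr(\zeta\notin K)\le\eta^2$, take $\Theta$ as above, and put $J=\Theta K$.
Regard $J$ as a compact subset of $\cE$.
Then
\begin{align*}
\|(1-1_J)\sqrt{q_n^g}\|\le\eta\quad(g\in\Theta),\qquad\int_J\frac{\mathrm d\tau}{W_n}\le(1+\eta)\lambda(\Theta).
\end{align*}

Let $G_L$ be the projection in $L^2(\cE)$ onto the frequencies $|\chi|\le L$, and let $\vol(L)$ be the $\mathrm d\chi$-volume of this ball.
The set $\{\sqrt{q_n^g}:g\in\Theta\}$ is compact in $L^2(\cE)$.
So there is an $L_0$ with $\|(1-G_{L_0})\sqrt{q_n^g}\|\le\eta$ for all $g\in\Theta$.
Choose $L>L_0$ with $\vol(L)\le(1+\eta)\vol(L-L_0)$, and define
\begin{align*}
E=\{\psi:\ g\in\Theta,\ |\chi|\le L-L_0\},\qquad\nu_\eta=\frac{\nu|_E}{\nu(E)},\qquad B=1_JG_L1_J .
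\end{align*}
The operator $B$ acts on $\cV_n$ and is Hilbert--Schmidt.
The phase in~\eqref{eq:cone2} translates frequencies by $\chi$.
So for $\psi\in E$, each of the three projections in $B$ moves $\psi^{\ot n}$ by at most $\eta$, and $\|(I-B)\psi^{\ot n}\|\le3\eta$.

Summing~\eqref{eq:i} over $f=B^\dagger e$, with $e$ in an orthonormal basis, gives
\begin{align*}
\int\|B\psi^{\ot n}\|^2\dd\nu=\|BW_n^{-1/2}\|_{\mathrm{HS}}^2\le\vol(L)\int_J\frac{\mathrm d\tau}{W_n}\le(1+\eta)^2\nu(E).
\end{align*}
Summing~\eqref{eq:kraus} over $A=A_iB$ now yields
\begin{align*}
\int\sum_i|\braket{\psi^{\ot k}|A_iB|\psi^{\ot n}}|^2\dd\nu_\eta\le(1+\eta)^2c.
\end{align*}
The same expression with $I-B$ in place of $B$ is at most $(3\eta)^2$.
Minkowski's inequality finishes the proof.
\end{proof}

\subsection{The converse}
\begin{proof}[Proof of the converse in Theorems~\ref{thm:conv} and~\ref{thm:mean} for $n\ge n_0$]
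Let $k\ge1$ and $N=n+k$.
Let $f\in\cV_n$, and let $e\in\cH^{\ot k}$ be a unit vector.
By the Cauchy--Schwarz inequality for the average $\Pi_N$ and by~\eqref{eq:iii},
\begin{align*}
|\Pi_N(f\ot e)|^2\le\Pi_N(W_n)\,\Pi_N\Bigl(\frac{|f\ot e|^2}{W_n}\Bigr)=\frac{D_n}{D_N}\,W_N\,\Pi_N\Bigl(\frac{|f\ot e|^2}{W_n}\Bigr)
\end{align*}
almost everywhere.
Divide by $W_N$, integrate, and use~\eqref{eq:i} on both sides:
\begin{align*}
\int|\braket{f\ot e|\psi^{\ot N}}|^2\dd\nu\le\frac{D_n}{D_N}\int\frac{|f|^2}{W_n}=\frac{D_n}{D_N}\int|\braket{f|\psi^{\ot n}}|^2\dd\nu .
\end{align*}
Thus every rank-one operator $A=\ket e\!\bra f$ satisfies~\eqref{eq:kraus} with $c=D_n/D_{n+k}$.

Suppose first that the measurement has countably many outcomes.
The channel that measures and then prepares $k$ copies of the estimate has rank-one Kraus operators $A_i$, and its fidelity with $\psi^{\ot k}$ is $\Ex F^{2k}$.
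Each $A_iB$ has rank at most one, so Lemma~\ref{lem:local} gives
\begin{align}\label{eq:bayes}
\int\Ex F^{2k}\dd\nu_\eta\le\Bigl((1+\eta)\sqrt{D_n/D_{n+k}}+3\eta\Bigr)^2 .
\end{align}
For a general measurement, round the estimate to a countable set that is dense in trace norm.
A rounding error of at most $\eta'$ changes $F^{2k}$ by at most $k\eta'$, so~\eqref{eq:bayes} still holds.

The prior $\nu_\eta$ does not depend on $k$.
We may therefore multiply~\eqref{eq:bayes} by $c_k$ and sum, which bounds $\inf_\psi\Ex\Phi(F^2)$ from above.
As $\eta\to0$ the bound tends to $\sum_kc_kD_n/D_{n+k}$, which is the claim.
\end{proof}

\subsection{Too few copies}
\begin{lem}\label{lem:few}
Let $n<n_0\le N$.
Every channel $\Lambda$ from $n$ to $N$ copies has worst-case fidelity zero on the family.
\end{lem}
\begin{proof}
Fix $\Sigma=I$ and $\mu=0$, write $\psi_\chi$ for the remaining states, and let $d=\dim\cE$.
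Let $\omega$ be the law of $\tau_n$.
Dividing by the vacuum wave function identifies $\cV_n$ with $L^2(\omega)$, and $\psi_\chi^{\ot n}$ with $e^{i\langle\chi,\cdot\rangle}$.
Since $n<n_0$, the measure $\omega$ is carried by the hypersurface $\det S_n=0$.
So for $\eta>0$ there is a compact Lebesgue-null set $J$ with $\omega(J)\ge1-\eta^2$.

Partition $\cE$ into congruent cubes of diameter $\eta/L$.
As $L\to\infty$, only $o(L^d)$ of them meet $J$.
Let $B$ project onto the functions that vanish off $J$ and are constant on the intersection of $J$ with each cube.
Then $\tr B=o(L^d)$, and $\|(I-B)\psi_\chi^{\ot n}\|\le2\eta$ for $|\chi|\le L$.

On the output side, $\tau_N$ has a density $q$.
Choose $u$ with $\int_{q>u}q\le\eta^2$, and put $\phi_\chi=1_{q\le u}\psi_\chi^{\ot N}$.
This vector is within $\eta$ of $\psi_\chi^{\ot N}$, and $\int\proj{\phi_\chi}\dd\chi\le uI$ by Plancherel's theorem.
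Since $B\proj{\psi_\chi}^{\ot n}B\le B$,
\begin{align*}
\int_{|\chi|\le L}\bra{\phi_\chi}\Lambda\bigl[B\proj{\psi_\chi}^{\ot n}B\bigr]\ket{\phi_\chi}\dd\chi\le u\tr\Lambda[B]=o(L^d).
\end{align*}
Undoing the two truncations changes the integrand by at most $6\eta$.
So the average fidelity over the ball $|\chi|\le L$ is at most $6\eta+o(1)$, and $\eta$ was arbitrary.
\end{proof}

Apply the lemma to the channel that measures and prepares $N=n_0$ copies of the estimate.
It gives $\inf_\psi\Ex F^{2N}=0$, and so $\inf_\psi\Ex F^2=0$ by Jensen's inequality.
This completes the proofs of Theorems~\ref{thm:conv} and~\ref{thm:mean}.

\section{Cloning of mean-zero pure Gaussian states}
If $n<m$, restrict to states that are the vacuum outside the first $n+1$ modes, and discard the other modes of the output.
Discarding cannot lower the fidelity.
Lemma~\ref{lem:few} for $n+1$ modes then shows that the worst-case fidelity is zero.

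From now on let $n\ge m$, and identify the input and output spaces with $L^2(\Omega)$.
Write $C=C_{n,k,m}$ and
\begin{align*}
a=a(n),\qquad b=a(N),\qquad\alpha=a+\theta,\qquad\beta=b-\theta .
\end{align*}
Then $0<\alpha_j\le\beta_j$ and $C=\Gamma(\alpha)\Gamma(\beta)/(\Gamma(a)\Gamma(b))$.
Two applications of~\eqref{eq:tilt} give, for $R,R'\in\Omega$,
\begin{align}\label{eq:swap}
p_a^\Sigma(R)\,p_b^\Sigma(R')=C\,p_\alpha^\Sigma(R)\,p_\beta^\Sigma(R')\,\frac{\Delta_\theta(R')}{\Delta_\theta(R)} .
\end{align}

\subsection{The optimal channel}
Let $r$ be the number of indices $j$ with $h_j<k/4$; these are the last $r$ indices.
For $j\le m-r$ we have $\alpha_j=\beta_j$.
If $r=0$, the identity map of $L^2(\Omega)$ has fidelity $\bigl(\int\sqrt{p_a^\Sigma p_b^\Sigma}\bigr)^2=C$ on every state, by~\eqref{eq:swap}.

Suppose that $r\ge1$.
Let $\alpha'$ and $\beta'$ consist of the last $r$ entries of $\alpha$ and $\beta$.
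For $1\le i\le r$ we have $\theta_{m-r+i}=r+1-i$.
Since $k>4r$,
\begin{align*}
\gamma_i\coloneqq\beta'_i-\alpha'_i-\frac{i-1}2=\frac k2-2r+\frac{3(i-1)}2>0 .
\end{align*}
We use $\Delta$, $\rho$ and $p$ also for the cone $\Omega_r$ of positive definite $r\times r$ matrices.
For $Q,S\in\Omega_r$ define
\begin{align}\label{eq:kappa}
\kappa(Q|S)=\frac{\rho_\gamma(Q)\,\rho_{\alpha'}(S)}{\rho_{\beta'}(S+Q)}\,\frac{\Delta(S)}{\Delta(S+Q)}
=\frac{p_\gamma^{\Sigma'}(Q)\,p_{\alpha'}^{\Sigma'}(S)}{p_{\beta'}^{\Sigma'}(S+Q)}\,\frac{\Delta(S)}{\Delta(S+Q)} .
\end{align}
The second equality holds for every $\Sigma'\in\Omega_r$, by~\eqref{eq:density} and the choice of $\gamma$.
Multiply it by $p_{\beta'}^{\Sigma'}(S+Q)\Delta(S+Q)$ and integrate against $\mathrm d\Sigma'/\Delta(\Sigma')$.
By~\eqref{eq:average},
\begin{align*}
\kappa(Q|S)=\Delta(S)\int p_\gamma^{\Sigma'}(Q)\,p_{\alpha'}^{\Sigma'}(S)\,\frac{\mathrm d\Sigma'}{\Delta(\Sigma')}.
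\end{align*}
Integrating over $Q$ and using~\eqref{eq:average} again gives $\int\kappa(Q|S)\dd Q=1$.

For $R\in\Omega$, let $S\in\Omega_r$ be the Schur complement of its upper left $(m-r)\times(m-r)$ block.
Its Cholesky factor is the lower right block of that of $R$.
Write $\tilde Q=0\oplus Q$.
Define an isometry $V\colon L^2(\Omega)\to L^2(\Omega)\ot L^2(\Omega_r)$ by
\begin{align*}
(Vf)(R+\tilde Q,\,Q)=\sqrt{\kappa(Q|S)}\,f(R)\qquad(R\in\Omega,\ Q\in\Omega_r),
\end{align*}
with $Vf=0$ elsewhere.
The cloner applies $V$ and discards the second factor.

\begin{proof}[Proof of achievability in Theorem~\ref{thm:clone}]
Let $\Sigma'$ be the corresponding Schur complement of $\Sigma$.
In Lemma~\ref{lem:columns}, the last $r$ factors of $p_\alpha^\Sigma(R)$ multiply to $p_{\alpha'}^{\Sigma'}(S)$, and likewise for $\beta$.
The first $m-r$ factors are the same for $\alpha$ and $\beta$.
Adding $\tilde Q$ to $R$ leaves $z_1,\dots,z_{m-r}$ unchanged and replaces $S$ by $S+Q$.
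Hence
\begin{align*}
\frac{p_\beta^\Sigma(R+\tilde Q)}{p_\alpha^\Sigma(R)}=\frac{p_{\beta'}^{\Sigma'}(S+Q)}{p_{\alpha'}^{\Sigma'}(S)},\qquad
\frac{\Delta_\theta(R+\tilde Q)}{\Delta_\theta(R)}=\frac{\Delta(S+Q)}{\Delta(S)} .
\end{align*}
Together with~\eqref{eq:swap} and~\eqref{eq:kappa}, this gives
\begin{align*}
\kappa(Q|S)\,p_a^\Sigma(R)\,p_b^\Sigma(R+\tilde Q)=C\,p_\gamma^{\Sigma'}(Q)\,p_\alpha^\Sigma(R)^2 .
\end{align*}
For fixed $Q$, the phases of the input and the target differ by $e^{i\tr X\tilde Q}$, which does not depend on $R$.
So the fidelity on $\psi_{X,\Sigma}$ is
\begin{equation*}
\int\Bigl(\int\sqrt{\kappa(Q|S)\,p_a^\Sigma(R)\,p_b^\Sigma(R+\tilde Q)}\dd R\Bigr)^2\mathrm dQ=C\int p_\gamma^{\Sigma'}(Q)\dd Q=C.\qedhere
\end{equation*}
\end{proof}

\subsection{The converse}
Fix any $Q\in\Sy$, not necessarily positive, and let $\Omega^Q=\{R\in\Omega:R+Q\in\Omega\}$.
For a measurable $f\ge0$ on $\Omega^Q$ and $s\in\R^m$, define
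\begin{align*}
\cN_Q(f)^2=\int\Bigl(\int_{\Omega^Q}f(R)\sqrt{p_\alpha^\Sigma(R)\,p_\beta^\Sigma(R+Q)}\dd R\Bigr)^2\frac{\mathrm d\Sigma}{\Delta(\Sigma)},
\qquad w_s(R)=\sqrt{\frac{\Delta_s(R+Q)}{\Delta_s(R)}} .
\end{align*}

\begin{lem}\label{lem:box}
If $0\le s_j\le h_j$ for all $j$, then $\cN_Q(fw_s)^2\le\int_{\Omega^Q}f(R)^2\dd R/\Delta(R)$.
\end{lem}
\begin{proof}
Suppose first that $s$ is a vertex of the box, with $s_j=h_j$ for $j$ in a set $I$ and $s_j=0$ otherwise.
Put
\begin{align*}
v_I^\Sigma(R)=\prod_{j\in I}u_{j,\beta_j}^\Sigma\bigl(z_j(R+Q)\bigr)\prod_{j\notin I}u_{j,\alpha_j}^\Sigma\bigl(z_j(R)\bigr),
\end{align*}
so that $p_\alpha^\Sigma(R)\,p_\beta^\Sigma(R+Q)=v_I^\Sigma(R)\,v_{I^c}^\Sigma(R)$.
We claim that
\begin{align}\label{eq:two}
\int_{\Omega^Q}v_{I^c}^\Sigma(R)\dd R\le1,\qquad\int v_I^\Sigma(R)\,\frac{\mathrm d\Sigma}{\Delta(\Sigma)}=\frac1{w_s(R)^2\,\Delta(R)} .
\end{align}
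For the first claim, integrate over the columns of the lower triangle of $R$ in the order $m,m-1,\dots,1$.
By~\eqref{eq:column}, the $j$th factor depends only on the first $j$ columns, and as a function of column $j$ it is a translate of a probability density.
So each integration contributes at most $1$.
For the second claim, integrate over $z_1(\Sigma),\dots,z_m(\Sigma)$ in this order.
By~\eqref{eq:onecolumn}, step $j$ contributes $\ell_j(R+Q)^{-h_j}$ if $j\in I$, and $\ell_j(R)^{-h_j}$ otherwise.

By Cauchy--Schwarz and~\eqref{eq:two},
\begin{align*}
\cN_Q(fw_s)^2\le\iint f^2w_s^2\,v_I^\Sigma\dd R\,\frac{\mathrm d\Sigma}{\Delta(\Sigma)}=\int\frac{f^2}{\Delta}\dd R .
\end{align*}

A general $s$ is a convex combination $\sum_I\lambda_Is_I$ of vertices.
The function $s\mapsto w_s(R)$ is the exponential of a linear function, so $w_s\le\sum_I\lambda_Iw_{s_I}$.
The functional $\cN_Q$ is monotone and satisfies the triangle inequality.
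Hence $\cN_Q(fw_s)\le\sum_I\lambda_I\cN_Q(fw_{s_I})$, and the vertex case applies.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:clone}]
We show that every Hilbert--Schmidt operator $A\colon\cV_n\to\cH^{\ot N}$ satisfies~\eqref{eq:kraus}, with $N$ output copies and $c=C$.
Replacing $A$ by $\Pi_NA$ preserves the left-hand side and does not increase the right-hand side.
So we may assume that $A$ acts on $L^2(\Omega)$, with a square-integrable kernel $A(R',R)$.
Substituting $R'=R+Q$,
\begin{align*}
\braket{\psi_{X,\Sigma}^{\ot N}|A|\psi_{X,\Sigma}^{\ot n}}=\int_{\Sy}e^{-i\tr XQ}\int_{\Omega^Q}A(R+Q,R)\sqrt{p_a^\Sigma(R)\,p_b^\Sigma(R+Q)}\dd R\dd Q ,
\end{align*}
and the double integral converges absolutely.
Put $f_Q(R)=|A(R+Q,R)|$.
Apply Plancherel's theorem in $X$, then~\eqref{eq:swap}, and then Lemma~\ref{lem:box} with $s=\theta$:
\begin{align*}
\int|\braket{\psi^{\ot N}|A|\psi^{\ot n}}|^2\dd\nu\le C\int\cN_Q(f_Qw_\theta)^2\dd Q\le C\iint\frac{|A(R',R)|^2}{\Delta(R)}\dd R\dd R' .
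\end{align*}
By~\eqref{eq:i}, the last double integral equals $\int\|A\psi^{\ot n}\|^2\dd\nu$, as required.

Now apply Lemma~\ref{lem:local} to the Kraus operators of an arbitrary cloner, restricted to $\cV_n$, and let $\eta\to0$.
Its worst-case fidelity is at most $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $\Psi=(\log\Gamma)''$, which satisfies $1/x\le\Psi(x)\le1/x+1/x^2$.
From~\eqref{eq:clone},
\begin{align*}
-\log C=\sum_{j=1}^m\int_0^{\theta_j}\!\int_0^{k/2-\theta_j}\Psi(a_j+x+y)\dd y\dd x .
\end{align*}
For $n\ge\max\{2m,k\}$ the argument of $\Psi$ lies in $[n/4,n]$, so $\Psi=\Theta(1/n)$ throughout.
Finally, $k/4\le k/2-\theta_j\le k/2$ and $\sum_j\theta_j=\sum_{l=1}^m\min\{l,k/4\}=\Theta(m\min\{k,m\})$.
\end{proof}

\end{document}
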